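# ONE-STEP SUPERLINEAR CONVERGENCE WITH FEW RESTORATIONS IN THE DYNAMIC CONTROL OF INFEASIBILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DCI method of Bielschowsky and Gomes, with Newton-like steps, is known to converge superlinearly in two steps at a regular nondegenerate minimizer. One of its two sequences does so in one step if every iteration performs a restoration. We strengthen this theorem. Besides the method's usual boundedness and restoration hypotheses, we assume a Jacobian of constant rank, a Łojasiewicz inequality with exponent $\theta\in[1/2,1)$ at one accumulation point, and horizontal steps and multiplier errors of the order of the projected gradient. Under a simple rule for calling the restoration, the iterates converge, and at most $\log\log(1/\epsilon)/\log(1/\theta)+O(1)$ Gauss–Newton corrections precede an iterate with error $\epsilon$. This bound is attained for every $\theta$. If the horizontal steps also satisfy a Dennis–Moré condition, the same rule makes both sequences converge Q-superlinearly in one step. When the Hessians are Hölder continuous, suitably truncated conjugate gradients meet the conditions on the steps at minimizers with quadratic growth, isolated or not.

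**Key words.** equality constrained optimization, trust cylinders, superlinear convergence, restoration, Łojasiewicz inequality.

**AMS subject classifications.** 65K05, 90C30

## 1. Introduction.

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ twice continuously differentiable. We write $g=\nabla f$, $\nabla h$ for the $m\times n$ Jacobian, $L(x,\lambda)=f(x)+\lambda^Th(x)$ for the Lagrangian and $\mathcal H_0$ for the feasible set. With $\dagger$ denoting the pseudoinverse, the least squares multipliers, the tangent projector and the projected gradient are

$$\lambda_{LS}=-(\nabla h^\dagger)^Tg,\qquad P=I-\nabla h^\dagger\nabla h,\qquad g_p=Pg=g+\nabla h^T\lambda_{LS}.$$

Norms are Euclidean. A point is *stationary* when $\phi(x)=\|h(x)\|+\|g_p(x)\|$ vanishes.

In the *dynamic control of infeasibility* (DCI) of Bielschowsky and Gomes [2], extended to inequalities in [19], the iterates are confined to trust cylinders $\|h(x)\|\le\rho$ whose radii are of the order of $\|g_p\|$. An iteration may begin with a restoration, or vertical step, from $x^{k-1}$ to $x_c^k$. A tangential, or horizontal, step then leads to $x^k$.

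The main theorem of [2], Theorem 4.3, deals with Newton-like horizontal steps. It assumes convergence to a point where $\nabla h$ has full row rank and the second order sufficient condition holds. It states that $\{x^k\}$ and $\{x_c^k\}$ converge superlinearly in two steps, and that $\{x^k\}$ does so in one step if a restoration is performed at every iteration. The one-step rate is thus obtained by giving up the method's ability to skip restorations.

A normal step is likewise part of every iteration in the reduced Hessian methods analyzed by Coleman and Conn [6], Byrd [5] and Gilbert [12], in the local inexact restoration method of Birgin and Martínez [3], and in the recent method of Dimou and O'Neill [10]. The examples of Byrd [4] and Yuan [22] show that reduced Hessian iterates can fail to converge superlinearly in one step, and for this reason such a rate was not expected for $\{x_c^k\}$ in [2]. The trust funnel of Gould and Toint [13] and the switching method of Gratton and Toint [14] can omit normal steps, but those analyses are global ones. Adapting the accuracy of the restoration is an old idea (see Mukai and Polak [16]), and economy of projections has been studied in convex stochastic optimization [23].

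We show that a restoration at every iteration is unnecessary. It is enough to apply Gauss–Newton corrections when the current point lies outside a cylinder that is thinner than the usual one by a logarithmic factor. Under hypotheses on the problem, the multipliers and the horizontal steps that are weaker than those of [2, Theorem 4.3], this rule has two consequences.

- Both $\{x^k\}$ and $\{x_c^k\}$ converge Q-superlinearly in one step.
- The total number of corrections in the first $k$ iterations is at most
$$\frac{\log\log(1/\|x_c^k-x^*\|)}{\log(1/\theta)}+O(1),$$
where $\theta$ is a Łojasiewicz exponent at the limit $x^*$. In the setting of [2], $\theta=1/2$.

The second statement needs no accuracy of the Hessian approximations. It applies at degenerate stationary points of analytic problems, where the iterates themselves may converge sublinearly. We know of no earlier bound of this kind for DCI or for the related methods above.

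Our hypotheses replace full rank by constant rank and second order sufficiency by a Łojasiewicz inequality. Convergence of the iterates is proved rather than assumed. The scope differs from that of stabilized SQP [11], which needs no constraint qualification but uses second order sufficiency, and hence an isolated minimizer.

We borrow the finite length argument of Łojasiewicz [15], in the discrete form of Absil, Mahony and Andrews [1]. Applying it to DCI requires a new decreasing quantity, because the Lagrangian is not monotone. For nonisolated minimizers we build on the work of Rebjock and Boumal [17, 18] on methods whose iterates stay on a manifold.

Section 2 states the algorithm and the rule. Section 3 removes two conditions from the global convergence theorem of [2]. The main theorem is proved in Section 4. Section 5 treats a practical horizontal step and shows that the results are sharp, and Section 6 contains final remarks.

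## 2. The DCI algorithm.

We restate Algorithm 2.1 of [2], keeping the features that matter for the analysis. The parameters satisfy $0<\eta_1\le1/2$, $0<\alpha_R<1$, $\Delta_{min}>0$ and $\rho^1_{max}>0$. We write

$$n_p(x)=\frac{\|g_p(x)\|}{1+\|g(x)\|},\qquad \gamma_k=\|g_p(x_c^k)\|,\qquad \nu_k=\|h(x_c^k)\|.$$

**ALGORITHM 2.1.** *Iteration $k\ge1$ of DCI.*

1. *Vertical step.* Find $x_c^k$, possibly equal to $x^{k-1}$, and $\rho^k$ such that
$$\nu_k\le\min\{\|h(x^{k-1})\|,\rho^k\},\qquad 10^{-4}\rho^k_{max}n_p(x_c^k)\le\rho^k\le\rho^k_{max}n_p(x_c^k).$$
Choose $\lambda^k$ and set $\ell_k=L(x_c^k,\lambda^k)$.
2. *Convergence test.* If $\gamma_k=0$, stop.
3. *Update of $\rho_{max}$.* If $k=1$, set $L^1_{ref}=\ell_1$ and $\rho^2_{max}=\rho^1_{max}$. Otherwise let $V_k=\ell_k-L(x^{k-1},\lambda^{k-1})$ and do the following.
   - 3.1. If $V_k\ge\frac12[L^{k-1}_{ref}-L(x^{k-1},\lambda^{k-1})]$, set $\rho^{k+1}_{max}=\rho^k_{max}/2$ (a *halving*). Otherwise set $\rho^{k+1}_{max}=\rho^k_{max}$.
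   - 3.2. If $V_k>\frac12D_{k-1}$, set $L^k_{ref}=\ell_k$ (a *reset*). Otherwise set $L^k_{ref}=L^{k-1}_{ref}$.
4. *Horizontal step.* Choose $\Delta\ge\Delta_{min}$ and a symmetric $B^k$, and let $q(\delta)=g(x_c^k)^T\delta+\frac12\delta^TB^k\delta$.
   - 4.1. Compute a trial step $\delta_t$ with $\nabla h(x_c^k)\delta_t=0$, $\|\delta_t\|\le\Delta$ and $q(\delta_t)\le\min\{q(-\mu g_p(x_c^k)):0\le\mu\gamma_k\le\Delta\}$.
   - 4.2. Set $x_+=x_c^k+\delta_t+\delta_{soc}$, where the second order term $\delta_{soc}$ may be zero.
   - 4.3. If $\|h(x_+)\|\le2\rho^k$ and $L(x_+,\lambda^k)-\ell_k\le\eta_1q(\delta_t)$, set $x^k=x_+$, $\Delta_k=\Delta$ and $D_k=\ell_k-L(x^k,\lambda^k)$. Otherwise replace $\Delta$ by $\alpha_R\Delta$ and return to 4.1.

Iteration $k$ *has a restoration* if $x_c^k\ne x^{k-1}$. By construction,

$$\nu_k\le\rho^k\le\rho^k_{max}\gamma_k,\qquad \nu_{k+1}\le\|h(x^k)\|\le2\rho^k,\qquad \ell_{k+1}=\ell_k-D_k+V_{k+1}. \tag{2.1}$$

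Steps 1.2 and 1.3.1.1 of the original algorithm leave freedom in deciding when and how far to restore. We use it as follows. Let $\omega:[0,\infty)\to[0,1]$ be nondecreasing, and positive on $(0,\infty)$. Define the *inner cylinder*

$$\mathcal K^k=\{x:\ \|h(x)\|\le\rho^k_{max}\,n_p(x)\,\omega(\|g_p(x)\|)\}.$$

**RULE 2.2.** *Set $y=x^{k-1}$. While $y\notin\mathcal K^k$, replace $y$ by*

$$y_+=y-\nabla h(y)^\dagger h(y). \tag{2.2}$$

*Then set $x_c^k=y$ and $\rho^k=\rho^k_{max}n_p(x_c^k)$.*

Each application of (2.2) is called a *correction*. A run *follows the rule* if all but finitely many of its vertical steps are computed in this way. In that case, $N_k$ denotes the number of corrections made under the rule in iterations $1,\dots,k$.

The exceptions leave room for a safeguard, such as switching to another restoration method when (2.2) fails to halve $\|h\|$. By Theorem 3.3 and (4.1) below, this safeguard is eventually inactive.

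The choice $\omega\equiv1$ gives the cylinder of [2]. Our main choice is

$$\omega_0(t)=\frac1{\log(e+1/t)},\qquad\omega_0(0)=0.$$

## 3. Global convergence.

The following hypotheses are in force throughout the paper.

**H1.** $f$ and $h$ are of class $C^2$.

**H2.** The sequences $\{x^k\}$, $\{x_c^k\}$, $\{B^k\}$ and $\{\lambda^k\}$ are bounded.

**H3.** Every vertical step terminates, and $\|x_c^{k+1}-x^k\|=O(\|h(x^k)\|)$. The rank of $\nabla h$ is constant near each accumulation point of $\{x_c^k\}$.

**H4.** $\|\delta_{soc}\|=O(\|\delta_t\|^2)$, uniformly over the trial steps.

These are the hypotheses of [2], with constant rank in place of full row rank. Rule 2.2 is not needed in this section.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the run, but not on $k$. We write $a_k\asymp b_k$ if $cb_k\le a_k\le Cb_k$. Since $g(x_c^k)$ is bounded,

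$$\rho^k\asymp\rho^k_{max}\gamma_k. \tag{3.1}$$

The first lemma is a form of [2, Lemmas 3.1 and 3.2] that keeps track of

$$t_k=\min\{\gamma_k,\Delta_k\}.$$

**LEMMA 3.1.** *Every trial step with $\|\delta_t\|\le1$ satisfies*

$$\|x_+-x_c^k\|\le C\|\delta_t\|,\qquad\|h(x_+)-h(x_c^k)\|\le C\|\delta_t\|^2. \tag{3.2}$$

*If $\gamma_k>0$, step 4 terminates, and*

$$D_k\ge c\gamma_kt_k,\qquad t_k\ge c\min\{\gamma_k,\sqrt{\rho^k}\}. \tag{3.3}$$

*Proof.* For $\|\delta_t\|\le1$, Taylor's formula, H2, H4 and $\nabla h(x_c^k)\delta_t=0$ give (3.2), as well as

$$|L(x_+,\lambda^k)-\ell_k-q(\delta_t)|\le C\|\delta_t\|^2.$$

Since $B^k$ is bounded, the Cauchy condition in step 4.1 gives (see [7])

$$-q(\delta_t)\ge c\gamma_k\min\{\gamma_k,\Delta\}. \tag{3.4}$$

Suppose that $\Delta\le c_0\min\{\gamma_k,\sqrt{\rho^k}\}$, with $c_0$ a sufficiently small constant. Then $\Delta\le1$, $L(x_+,\lambda^k)-\ell_k\le q(\delta_t)/2$ and $\|h(x_+)\|\le2\rho^k$, so the step is accepted. Therefore

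$$\Delta_k\ge\min\{\Delta_{min},\ \alpha_Rc_0\gamma_k,\ \alpha_Rc_0\sqrt{\rho^k}\}.$$

As $\gamma_k$ is bounded, the second inequality of (3.3) follows. The first comes from (3.4) and the acceptance test. □

The second lemma shows that the horizontal decreases are summable, even when $\rho_{max}$ is halved infinitely often. Let

$$E_k=\tfrac12(L^k_{ref}+\ell_k).$$

**LEMMA 3.2.** *If iteration $k+1$ has a halving, then $V_{k+1}\ge D_k/2$. If it has none, then $E_{k+1}\le E_k-D_k/4$. Moreover, $V_{k+1}\le C\rho^k$ and $\sum_kD_k<\infty$.*

*Proof.* We have $L^k_{ref}\ge\ell_k$ for all $k$. Indeed, a reset gives equality, and otherwise $\ell_{k+1}\le\ell_k-D_k/2$. The halving test reads

$$V_{k+1}\ge\tfrac12(L^k_{ref}-\ell_k+D_k),$$

which proves the first claim.

Without a reset, $E_{k+1}\le E_k-D_k/4$. With a reset, $E_{k+1}=\ell_k-D_k+V_{k+1}$. This value is less than $E_k-D_k/2$ when the halving test fails, and is at most $E_k-D_k+V_{k+1}$ in any case. The second claim follows.

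By H2, H3 and (2.1),

$$V_{k+1}=f(x_c^{k+1})-f(x^k)+(\lambda^{k+1})^Th(x_c^{k+1})-(\lambda^k)^Th(x^k)\le C\|h(x^k)\|\le C\rho^k.$$

In particular $V_{k+1}\le C\rho^{k+1}_{max}$. The values of $\rho^{k+1}_{max}$ at the iterations $k+1$ with a halving add up to at most $2\rho^1_{max}$. Hence

$$\tfrac14\sum_{k<K}D_k\le E_1-E_K+C\rho^1_{max}.$$

The right side is bounded above, because $E_K\ge\ell_K$. □

Theorem 3.6 of [2] guarantees one stationary accumulation point. It guarantees that all are stationary under two further conditions, on the horizontal steps and on the multipliers. These conditions can be dropped.

**THEOREM 3.3.** *Under H1–H4, either DCI stops at a stationary point, or $\gamma_k\to0$, $\rho^k\to0$ and all accumulation points of $\{x_c^k\}$ and $\{x^k\}$ are stationary. For $\epsilon\in(0,1]$, a point with $\gamma_k\le\epsilon$ and $\nu_k\le\rho^1_{max}\epsilon$ is reached in $O(\epsilon^{-2})$ iterations.*

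*Proof.* If the algorithm stops, then $\nu_k=\gamma_k=0$ by (2.1).

If iteration $k+1$ has a halving, Lemma 3.2, (3.1) and (3.3) give

$$\rho^k_{max}\gamma_k\ge c\gamma_k\min\{\gamma_k,(\rho^k_{max}\gamma_k)^{1/2}\}.$$

Thus $\rho^k_{max}\ge c\gamma_k$, and the halved value satisfies $\rho^{k+2}_{max}\ge c\gamma_k/4$.

Suppose that $\gamma_k>\epsilon$ for all $k\le K$. For these $k$ we obtain successively $\rho^k_{max}\ge c\epsilon$, $\rho^k\ge c\epsilon^2$ and $D_k\ge c\epsilon^2$. Lemma 3.2 yields $K\le C\epsilon^{-2}$. In particular, $\liminf\gamma_k=0$ in an infinite run.

Now suppose that $g_p(\bar x)\ne0$ at an accumulation point $\bar x$ of $\{x_c^k\}$. By constant rank, $g_p$ is continuous near $\bar x$, so $\|g_p\|\ge b>0$ on a ball centered at $\bar x$. Let $I$ be the set of indices for which $x_c^k$ lies in this ball.

By (3.3) and Lemma 3.2, $\sum_{k\in I}t_k<\infty$. Since $\gamma_k\ge b$ on $I$, all large $k\in I$ satisfy $t_k=\Delta_k\le1$ and $\sqrt{\rho^k}\le Ct_k$. Hence

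$$\|x_c^{k+1}-x_c^k\|\le C(\Delta_k+\rho^k)\le Ct_k.$$

The steps that start in the ball therefore have finite total length. Once a sufficiently late iterate is close to $\bar x$, the sequence cannot leave the ball. This contradicts $\liminf\gamma_k=0$.

So $g_p$ vanishes at every accumulation point, and boundedness gives $\gamma_k\to0$. By (2.1) and H3, $\rho^k$, $\nu_k$ and $\|x_c^{k+1}-x^k\|$ tend to zero as well. □

## 4. Local convergence.

Consider an infinite run, and let $x^*$ be an accumulation point of $\{x_c^k\}$. It is stationary by Theorem 3.3.

Since the rank is constant near $x^*$, the maps $\nabla h^\dagger$, $P$, $\lambda_{LS}$ and $g_p$ are Lipschitz there. By the constant rank theorem, $\mathcal H_0$ is locally a $C^2$ manifold whose tangent spaces are the null spaces of $\nabla h$, and $\operatorname{dist}(x,\mathcal H_0)\le C\|h(x)\|$.

Near $x^*$, a correction satisfies

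$$\|y_+-y\|\le C\|h(y)\|,\qquad\|h(y_+)\|\le C\|h(y)\|^2. \tag{4.1}$$

To see the second bound, let $J=\nabla h(y)$ and let $z$ be a feasible point nearest to $y$. From $0=h(y)+J(z-y)+O(\|h(y)\|^2)$ we get $(I-JJ^\dagger)h(y)=O(\|h(y)\|^2)$. This vector differs from $h(y_+)$ by $O(\|h(y)\|^2)$.

It follows from (4.1) that, for $y$ close to $x^*$, any succession of corrections starting at $y$ stays within $C\|h(y)\|$ of $y$.

Let $U$ be a small closed ball centered at $x^*$, which we may shrink when necessary. Put $W(x)=\nabla^2_{xx}L(x,\lambda_{LS}(x))$, $W_k=W(x_c^k)$ and $P_k=P(x_c^k)$. Assumptions L1, L2 and L4 below refer only to large $k$ with $x_c^k\in U$.

**L1.** $\|\lambda^k-\lambda_{LS}(x_c^k)\|\le C\gamma_k$.

**L2.** All trial steps of iteration $k$ satisfy $\|\delta_t\|\le C\gamma_k$.

**L3.** For some $\theta\in[1/2,1)$ and all feasible $z$ near $x^*$,
$$|f(z)-f(x^*)|^\theta\le C\|g_p(z)\|.$$

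**L4.** The first trial step $s^k$ satisfies, with $\varepsilon_k\to0$,
$$\|g_p(x_c^k)+P_kB^ks^k\|+\|P_k(B^k-W_k)s^k\|\le\varepsilon_k\gamma_k.$$

Assumption L2 holds if the matrices $B^k$ are uniformly positive definite on the tangent spaces, because $q(\delta_t)\le0$. Assumption L4 combines the inexact Newton condition [8] with that of Dennis and Moré [9]. It is used only for superlinear rates.

To interpret L3, take a local $C^2$ parametrization $\psi$ of $\mathcal H_0$ with $\psi(0)=x^*$, and let $F=f\circ\psi-f(x^*)$. Then $\|\nabla F(w)\|\asymp\|g_p(\psi(w))\|$, and two known results apply.

- If $f$ and $h$ are analytic, $\psi$ can be chosen analytic. Łojasiewicz's inequality [15] gives $|F|^\theta\le C\|\nabla F\|$ near $0$ for some $\theta\in[1/2,1)$, so L3 holds.
- Let $S=\{z\in\mathcal H_0:f(z)=f(x^*)\}$, and suppose that *quadratic growth* holds:
$$f(z)-f(x^*)\ge c\operatorname{dist}(z,S)^2\quad\text{for feasible $z$ near }x^*. \tag{4.2}$$
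Put $\Sigma=F^{-1}(0)$. By [17, Propositions 2.4 and 2.8, Corollary 2.17], near $0$ we have $\operatorname{dist}(\cdot,\Sigma)\le C\|\nabla F\|$ and $F\le C\|\nabla F\|^2$, and $\Sigma$ is a $C^1$ manifold whose tangent spaces are the null spaces of $\nabla^2F$. In particular, L3 holds with $\theta=1/2$.

The main theorem rests on four lemmas. Call an index $k$ *local* if $x_c^k$ lies in the ball concentric with $U$ of half its radius. The first lemma collects the estimates for one iteration.

**LEMMA 4.1.** *Under L1 and L2, every sufficiently large local $k$ satisfies $x_c^{k+1}\in U$ and*

$$\|x^k-x_c^k\|+\|x_c^{k+1}-x^k\|\le Ct_k,\qquad\gamma_{k+1}\le C\gamma_k, \tag{4.3}$$

$$\big|\|h(x^k)\|-\nu_k\big|\le Ct_k^2,\qquad V_{k+1}\le C\gamma_k\|h(x^k)\|. \tag{4.4}$$

*Moreover, iteration $k+1$ has no halving.*

*Proof.* By L2, the accepted step satisfies $\|\delta_t\|\le Ct_k$. Also $\rho^k\le C\min\{\gamma_k,\sqrt{\rho^k}\}\le Ct_k$. Now (3.2), H3 and the Lipschitz continuity of $g_p$ give (4.3) and the first part of (4.4). Since $t_k\to0$, we have $x_c^{k+1}\in U$.

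By L1, for $x$ near $x^*$,

$$\|\nabla_xL(x,\lambda^k)\|\le C(\gamma_k+\|x-x_c^k\|). \tag{4.5}$$

By L1 and (4.3), $\|\lambda^{k+1}-\lambda^k\|\le C\gamma_k$. Together with H3 and (2.1), these estimates bound both terms of

$$V_{k+1}=[L(x_c^{k+1},\lambda^k)-L(x^k,\lambda^k)]+(\lambda^{k+1}-\lambda^k)^Th(x_c^{k+1})$$

by $C\gamma_k\|h(x^k)\|$.

A halving at iteration $k+1$ requires $D_k\le2V_{k+1}\le C\gamma_k\rho^k$, and hence $\min\{\gamma_k,\sqrt{\rho^k}\}\le C\rho^k$. Since $\rho^k\to0$, for large $k$ this forces $\gamma_k\le C\rho^k\le C\rho^k_{max}\gamma_k$. Only finitely many halvings can occur with $\rho^k_{max}\ge1/C$. □

Neither $\ell_k$ nor $E_k$ is suited to a Łojasiewicz argument. The first may increase, and the second may contain a reference value set long ago. The second lemma combines them into a quantity that decreases and stays close to $\ell_k$.

**LEMMA 4.2.** *Under L1 and L2, there is $\xi>0$ such that*

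$$\Psi_k=\min\{E_k,\ \ell_k+\xi\nu_k^2\}$$

*satisfies $\Psi_{k+1}\le\Psi_k-D_k/4$ for all sufficiently large local $k$. Also, $0\le\Psi_k-\ell_k\le\xi\nu_k^2$ for all $k$.*

*Proof.* The last claim follows from $E_k\ge\ell_k$. We first choose $\xi$ so that, for large local $k$,

$$V_{k+1}\le\tfrac12D_k+\xi\nu_k^2. \tag{4.6}$$

If $\sqrt{\rho^k}\le\gamma_k$, then (3.3) and (4.4) give $V_{k+1}\le C\gamma_k\rho^k\le C\sqrt{\rho^k}D_k$, which suffices. Otherwise $D_k\ge c\gamma_k^2$ and $V_{k+1}\le C\gamma_k\nu_k+C\gamma_k^3$. For a suitable $\xi$, Young's inequality bounds the first term by $D_k/4+\xi\nu_k^2$. The second is eventually at most $D_k/4$. This proves (4.6).

Lemmas 3.2 and 4.1 give $\Psi_{k+1}\le E_{k+1}\le E_k-D_k/4$. It remains to show that

$$\Psi_{k+1}\le\ell_k+\xi\nu_k^2-D_k/4.$$

If iteration $k+1$ has a reset, then $\Psi_{k+1}=\ell_{k+1}$, and this follows from (4.6). If it has none, then $\ell_{k+1}\le\ell_k-D_k/2$, while

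$$\nu_{k+1}^2-\nu_k^2\le\|h(x^k)\|^2-\nu_k^2\le C\rho^kt_k^2\le C\rho^kD_k.$$

Since $\rho^k\to0$, eventually $\ell_{k+1}+\xi\nu_{k+1}^2\le\ell_k+\xi\nu_k^2-D_k/4$. □

The third lemma proves convergence. By (4.4), its tail estimate also limits the infeasibility that all future horizontal steps together can create.

**LEMMA 4.3.** *Under L1–L3, $\{x_c^k\}$ and $\{x^k\}$ converge to $x^*$, and $\rho^k_{max}$ is eventually constant. For large $k$ we have $\rho^k\asymp t_k\asymp\gamma_k$ and*

$$\sum_{i\ge k}\gamma_i^2\le C\gamma_k^{1/\theta}, \tag{4.7}$$

$$c\gamma_k\le\|x_c^k-x^*\|\le C\gamma_k^{(1-\theta)/\theta}. \tag{4.8}$$

*Proof.* Let $k$ be large with $x_c^k\in U$, and let $z$ be a feasible point nearest to $x_c^k$. Then $\|z-x_c^k\|\le C\nu_k\le C\gamma_k$, and so $\|g_p(z)\|\le C\gamma_k$. Since $f(z)=L(z,\lambda^k)$, (4.5) gives $|\ell_k-f(z)|\le C\gamma_k^2$. By L3 and $1/\theta\le2$, the number $e_k=\Psi_k-f(x^*)$ satisfies

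$$|e_k|\le C\gamma_k^{1/\theta}. \tag{4.9}$$

Let $\chi(s)=\operatorname{sign}(s)|s|^{1-\theta}$. For large local $k$, (4.3) and (4.9) bound both $|e_k|^\theta$ and $|e_{k+1}|^\theta$ by $C\gamma_k$. Lemma 4.2 then gives

$$\chi(e_k)-\chi(e_{k+1})=(1-\theta)\int_{e_{k+1}}^{e_k}|s|^{-\theta}ds\ge\frac{cD_k}{\gamma_k}\ge ct_k.$$

Consequently, if $k$ is large and $k,\dots,K-1$ are all local,

$$\sum_{i=k}^{K-1}\|x_c^{i+1}-x_c^i\|\le C\big(\gamma_k^{(1-\theta)/\theta}+\gamma_K^{(1-\theta)/\theta}\big). \tag{4.10}$$

By Theorem 3.3, the right side tends to zero as $k\to\infty$, uniformly in $K>k$. Choose a large $k$ with $x_c^k$ very close to $x^*$. Induction on $K$ shows that all later indices are local. The sequence thus has finite length and converges to $x^*$, and so does $\{x^k\}$.

Letting $K\to\infty$ in (4.10) gives the upper bound in (4.8). The lower bound holds because $g_p$ is Lipschitz and $g_p(x^*)=0$.

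By Lemma 4.1, the halvings stop. Then (3.1) and (3.3) give $\rho^k\asymp t_k\asymp\gamma_k$ and $D_k\ge c\gamma_k^2$. Since $e_k\to0$, Lemma 4.2 yields $\sum_{i\ge k}\gamma_i^2\le Ce_k$, and (4.7) follows from (4.9). □

The fourth lemma describes the effect of a Newton-like horizontal step.

**LEMMA 4.4.** *Under L1–L4, the first trial step is accepted for large $k$, and*

$$\|g_p(x^k)\|=o(\gamma_k),\qquad\phi(x^k)=\nu_k+o(\gamma_k). \tag{4.11}$$

*If the second derivatives of $f$ and $h$ are Hölder continuous near $x^*$ with exponent $\alpha\in(0,1]$, both $o(\gamma_k)$ terms are $O((\varepsilon_k+\gamma_k^\alpha)\gamma_k)$.*

*Proof.* For the first trial step we have $s^k=P_ks^k=O(\gamma_k)$ and $\delta_{soc}=O(\gamma_k^2)$. Also $\nabla_xL(x_c^k,\lambda^k)=O(\gamma_k)$. Taylor's formula, L1 and L4 give

$$L(x_+,\lambda^k)-\ell_k=g(x_c^k)^Ts^k+\tfrac12(s^k)^TW_ks^k+o(\gamma_k^2)=q(s^k)+o(\gamma_k^2).$$

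Since $\Delta\ge\Delta_{min}$, (3.4) gives $-q(s^k)\ge c\gamma_k^2$. Moreover, $\|h(x_+)\|\le\rho^k+C\gamma_k^2$ and $\rho^k\ge c\gamma_k$. Both tests of step 4.3 therefore hold for large $k$.

Because $P(x)\nabla h(x)^T=0$,

$$g_p(x^k)=P(x^k)\nabla_xL(x^k,\lambda_{LS}(x_c^k))=g_p(x_c^k)+P_kW_ks^k+o(\gamma_k).$$

In the Hölder case the remainder is $O(\gamma_k^{1+\alpha})$. By L4, the sum of the other two terms has norm at most $\varepsilon_k\gamma_k$. The first part of (4.4) completes the proof. □

We can now state the main result.

**THEOREM 4.5.** *Suppose that an infinite run of DCI satisfies H1–H4, and that L1–L3 hold at an accumulation point $x^*$. Then $\{x^k\}$ and $\{x_c^k\}$ converge to $x^*$, and the following statements hold.*

*(i) Assume L4, and that $\nu_k=o(\|h(x^{k-1})\|)$ along the iterations with a restoration. Then both sequences converge Q-superlinearly in two steps. The sequence $\{x^k\}$ does so in one step if and only if $\nu_k=o(\gamma_k)$ along the iterations without a restoration. (A condition along finitely many iterations is void.)*

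*(ii) Assume L4, and that the run follows Rule 2.2 with $\omega(t)\to0$ as $t\to0$. Then both sequences converge Q-superlinearly in one step.*

*(iii) Assume that the run follows Rule 2.2 with $\omega\ge\omega_0$. Then, whether or not L4 holds,*

$$N_k\le\frac{\log\log(1/\gamma_k)}{\log(1/\theta)}+O(1)\qquad(k\to\infty). \tag{4.12}$$

*The same bound holds with $\|x_c^k-x^*\|$ in place of $\gamma_k$.*

*Proof.* Convergence was shown in Lemma 4.3.

*(i)* By (4.11), (2.1) and H3,

$$\phi(x^k)\le C\gamma_k,\qquad\gamma_{k+1}\le C\phi(x^k). \tag{4.13}$$

If iteration $k+1$ has a restoration, then $\nu_{k+1}=o(\|h(x^k)\|)=o(\gamma_k)$. If it has none, then $\nu_{k+1}\le C\gamma_{k+1}=C\|g_p(x^k)\|=o(\gamma_k)$. In both cases (4.11) gives $\phi(x^{k+1})=o(\gamma_k)$. By (4.13),

$$\gamma_{k+2}=o(\gamma_k),\qquad\phi(x^{k+1})=o(\phi(x^{k-1})). \tag{4.14}$$

With (4.3), this yields $\|x_c^k-x^*\|\le C\sum_{i\ge k}\gamma_i\le C\gamma_k$. In turn,

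$$\|x^k-x^*\|\le C\|h(x^k)\|+C\gamma_{k+1}\le C\phi(x^k).$$

The reverse inequalities follow from Lipschitz continuity, so

$$\|x_c^k-x^*\|\asymp\gamma_k,\qquad\|x^k-x^*\|\asymp\phi(x^k). \tag{4.15}$$

Hence (4.14) is two-step superlinear convergence.

By (4.11), (4.13) and (4.15), $\{x^k\}$ converges superlinearly in one step exactly when $\nu_k=o(\phi(x^{k-1}))$. Along the iterations with a restoration, this holds by hypothesis. At the other iterations, $\phi(x^{k-1})=\nu_k+\gamma_k\asymp\gamma_k$. This proves the equivalence.

*(ii)* By (4.1), the hypothesis of (i) holds, so (4.15) is available. The rule gives $\nu_k\le\rho^1_{max}\gamma_k\omega(\gamma_k)=o(\gamma_k)$. Then $\phi(x^k)=o(\gamma_k)$ by (4.11). From (4.13) we conclude that $\gamma_{k+1}=o(\gamma_k)$ and $\phi(x^k)=o(\phi(x^{k-1}))$.

*(iii)* We may suppose that there are infinitely many corrections. Let $y_1,y_2,\dots$ be the points at which they are made, in order, and put $\phi_j=\phi(y_j)$ and $\kappa=1/\theta\in(1,2]$. By (4.1), $y_j\to x^*$. Throughout, $j$ is large.

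The point $y_j$ lies outside the current inner cylinder, and $\rho_{max}$ is eventually constant. Thus $\|h(y_j)\|>c\|g_p(y_j)\|\,\omega_0(\|g_p(y_j)\|)$. One of $\|h(y_j)\|$ and $\|g_p(y_j)\|$ is at least $\phi_j/2$, and in either case

$$\|h(y_j)\|\ge\frac{c\,\phi_j}{\log(1/\phi_j)}. \tag{4.16}$$

Let $r$ be the iteration to which $y_j$ belongs. By (4.1),

$$\gamma_r\le C\phi_j,\qquad\nu_r\le C\phi_j^2. \tag{4.17}$$

If $y_{j+1}$ belongs to the same iteration, then $\|h(y_{j+1})\|\le C\phi_j^2\le C\phi_j^\kappa$. Otherwise $y_{j+1}$ is reached from $x_c^r$ by horizontal steps alone. However many there are, (4.4), (4.7) and (4.17) give

$$\|h(y_{j+1})\|\le\nu_r+C\sum_{i\ge r}\gamma_i^2\le C\phi_j^\kappa.$$

Put $a_j=\log(1/\phi_j)$, which tends to infinity. Comparing with (4.16) at $j+1$, we obtain

$$a_{j+1}+\log a_{j+1}\ge\kappa a_j-C.$$

Either $a_{j+1}\ge\kappa a_j$ or $\log a_{j+1}\le\log(\kappa a_j)$. In both cases, $a_{j+1}\ge\kappa a_j-2\log a_j$.

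The function $a-\sqrt a$ is increasing for $a\ge1$, and $(\kappa-\sqrt\kappa)\sqrt a\ge2\log a$ for large $a$. Therefore

$$a_{j+1}-\sqrt{a_{j+1}}\ge\kappa a_j-2\log a_j-\sqrt{\kappa a_j}\ge\kappa\,(a_j-\sqrt{a_j}).$$

It follows that $a_j\ge c\kappa^j$.

Finally, take $j=N_k$, so that $r\le k$. By (4.7) and (4.17),

$$\gamma_k^2\le\sum_{i\ge r}\gamma_i^2\le C\phi_j^\kappa.$$

Thus $\log(1/\gamma_k)\ge c\kappa^{N_k}$ for large $k$, which is (4.12). By (4.8), replacing $\gamma_k$ by $\|x_c^k-x^*\|$ changes the double logarithm by $O(1)$. □

Part (i) contains Theorem 4.3 of [2]. Assumption A1 of that paper is L1, and A2 implies L2. Second order sufficiency implies (4.2), and hence L3. Assumptions A2 and A3 imply L4, and A4 implies our condition on the restorations [2, (4.15)]. When every iteration has a restoration, the criterion in (i) is void.

With $\omega=\omega_0$, parts (ii) and (iii) apply to the same run. Whenever $\log\log(1/\gamma_k)=o(k)$, the proportion of iterations with a restoration then tends to zero. Section 5.2 exhibits a superlinearly convergent run of this kind.

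## 5. Implementation and examples.

### 5.1. A practical horizontal step.

The implementation in [2] uses the Steihaug–Toint method [20, 21]. This method applies conjugate gradients (CG) to $q$ on the tangent space, starting from zero. It stops on the trust region boundary if it crosses that boundary or meets nonpositive curvature. We use the residual test

$$\|g_p(x_c^k)+P_kB^k\delta\|\le\zeta_k\gamma_k,\qquad0<\zeta_k<1, \tag{5.1}$$

as its other stopping criterion.

Near a nonisolated minimizer the reduced Hessian may be indefinite, so L2 is not obvious. Rebjock and Boumal [18] discovered that, for iterates on a manifold, CG stops before the small eigenvalues do harm. Our iterates are infeasible, which adds a perturbation of size $\nu_k$ to the gradient. The inner cylinder controls this perturbation. The next lemma is the version of their observation that we need, with a direct proof.

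**LEMMA 5.1.** *Let $M$ be a symmetric positive semidefinite $n\times n$ matrix whose nonzero eigenvalues are at least $\mu>0$, and let $Q$ be the orthogonal projector onto its null space. Let $G$ be symmetric, $b\ne0$ and $0<\zeta<1$. Suppose that*

$$\|G-M\|\le\beta,\qquad\|Qb\|\le\beta\|b\|,\qquad\beta\le\min\Big\{\frac\mu4,\ \frac{\zeta}{2\sqrt n\,(1+2/\mu)}\Big\}.$$

*Then CG, applied to $b^Ts+\frac12s^TGs$ from $s_0=0$, reaches $\|b+Gs_j\|\le\zeta\|b\|$ without meeting nonpositive curvature. All iterates up to and including that one have norm at most $2\|b\|/\mu$.*

*Proof.* Suppose that $s_0,\dots,s_j$ have been generated and obey the norm bound, and that their residuals $r_i=b+Gs_i$ all have norm greater than $\zeta\|b\|$. Since $QM=0$,

$$\|Qr_i\|\le\|Qb\|+\|(G-M)s_i\|\le(1+2/\mu)\beta\|b\|\le\frac{\|r_i\|}{2\sqrt n}.$$

The residuals are mutually orthogonal, so $j<n$, and every $v$ in their span satisfies $\|Qv\|\le\|v\|/2$. On this span,

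$$v^TGv\ge\mu(\|v\|^2-\|Qv\|^2)-\beta\|v\|^2\ge\tfrac\mu2\|v\|^2.$$

The next search direction lies in the span, so it has positive curvature. The next iterate minimizes the quadratic over the span. Hence $s_{j+1}^TGs_{j+1}=-b^Ts_{j+1}$, which gives $\|s_{j+1}\|\le2\|b\|/\mu$. The induction ends after at most $n$ steps. □

We can now replace L1–L4 by conditions on the problem and explicit algorithmic choices.

**THEOREM 5.2.** *Suppose that an infinite run satisfies H1–H4 and follows Rule 2.2. Let $x^*$ be an accumulation point at which (4.2) holds, and near which the second derivatives of $f$ and $h$ are Hölder continuous with exponent $\alpha\in(0,1]$. Let $\lambda^k=\lambda_{LS}(x_c^k)$ and $B^k=W_k$. Compute the trial steps by the Steihaug–Toint method with the test (5.1), where*

$$\zeta_k\to0,\qquad\omega(\gamma_k)+\gamma_k^\alpha=o(\zeta_k). \tag{5.2}$$

*Then L1–L4 hold with $\theta=1/2$, both sequences converge to $x^*$, and for large $k$*

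$$\|x_c^{k+1}-x^*\|\le C\zeta_k\|x_c^k-x^*\|,\qquad\|x^k-x^*\|\le C\zeta_k\|x^{k-1}-x^*\|.$$

*Proof.* Assumption L1 is trivial, and L3 follows from (4.2).

Let $M(x)=P(x)W(x)P(x)$. The points $z=\psi(w)$ of $S$ near $x^*$ are local minimizers. At such points $g_p(z)=0$ and

$$\nabla^2F(w)=\nabla\psi(w)^TW(z)\nabla\psi(w).$$

By the result quoted after (4.2), $M(z)$ is therefore positive semidefinite and of constant rank for $z\in S$ near $x^*$. By continuity, its nonzero eigenvalues are bounded below there by some $\mu>0$.

Let $k$ be large with $x=x_c^k\in U$. Let $z$ be a point of $S$ nearest to $x$, and put $d=x-z$. Applying the quoted error bound at a feasible point nearest to $x$ gives $\|d\|\le C(\nu_k+\gamma_k)\le C\gamma_k$. Expanding at $z$,

$$g_p(x)=P(x)\nabla_xL(x,\lambda_{LS}(z))=P(z)W(z)d+O(\gamma_k^{1+\alpha}),$$

$$(I-P(z))d=\nabla h(z)^\dagger\nabla h(z)d=O(\nu_k+\gamma_k^2).$$

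The rule gives $\nu_k\le C\gamma_k\omega(\gamma_k)$. With $\beta_k=C(\omega(\gamma_k)+\gamma_k^\alpha)$ we thus have

$$\|g_p(x)-M(z)d\|\le\beta_k\gamma_k,\qquad\|M(x)-M(z)\|\le\beta_k.$$

By (5.2), Lemma 5.1 applies for large $k$, with $M=M(z)$, $G=M(x)$, $b=g_p(x)$ and $\zeta=\zeta_k$.

Every trial step lies on the polygonal path through the CG iterates of that lemma, so its norm is at most $2\gamma_k/\mu$. This is L2. Eventually $2\gamma_k/\mu<\Delta_{min}$, so the first trial step satisfies (5.1). This is L4 with $\varepsilon_k=\zeta_k$.

Lemma 4.4 now gives $\phi(x^k)\le C\zeta_k\gamma_k$. The rates follow from (4.13) and (4.15). □

The choice $\omega=\omega_0$, $\zeta_k=\omega_0(\gamma_k)^{1/2}$ satisfies (5.2) for every $\alpha$. It gives one-step superlinear convergence together with $N_k\le\log_2\log(1/\gamma_k)+O(1)$.

If $\alpha=1$, one may instead take $\omega(t)=\min\{1,t\}$ and, for small $\gamma_k$, $\zeta_k=\gamma_k\log(1/\gamma_k)$. Then $\gamma_{k+1}=O(\gamma_k^2\log(1/\gamma_k))$. We do not claim (4.12) for this second choice.

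### 5.2. Behavior on a model problem.

For a real number $p\ge2$, consider

$$\text{minimize }|u|^p/p\quad\text{subject to}\quad h(u,v)=v-u^2=0. \tag{5.3}$$

Here $\|g_p\|=|u|^{p-1}/\sqrt{1+4u^2}$. The origin is the only stationary point, and L3 holds there with $\theta=1-1/p$. This covers every $\theta\in[1/2,1)$.

A tangent step with first component $d$ changes $h$ by $-d^2$. A correction acts by

$$u_+=u\Big(1+\frac{2h}{1+4u^2}\Big),\qquad h_+=-\Big(\frac{2uh}{1+4u^2}\Big)^2. \tag{5.4}$$

Under the conditions of the next result, no schedule of corrections improves on (4.12).

**PROPOSITION 5.3.** *Consider an infinite run of Algorithm 2.1 on (5.3) that starts at a feasible point, has $\delta_{soc}=0$, and satisfies H1–H4, L1 and L2. Suppose that its restorations consist of corrections (2.2), scheduled in any way. If $p=2$, suppose also that*

$$\gamma_{k+1}\ge c\gamma_k\omega_0(\gamma_k). \tag{5.5}$$

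*Then at least $\log\log(1/\gamma_k)/\log(1/\theta)-O(1)$ of the first $k$ iterations have a restoration.*

*Proof.* Let $u_k$ and $d_k$ be the first components of $x_c^k$ and of the accepted $\delta_t$. For $p>2$, (4.3) gives $u_{k+1}-u_k=o(|u_k|)$, so (5.5) holds in this case too. By (3.4), Lemma 4.3 and L2,

$$c\gamma_k^2\le-q(\delta_t)\le C\gamma_k\|\delta_t\|.$$

Hence $|d_k|\ge c|u_k|^{p-1}$, and convexity gives

$$|u_k|^p-|u_k+d_k|^p\le p|u_k|^{p-1}|d_k|\le Cd_k^2.$$

We have $h\le0$ throughout the run, and horizontal steps strictly decrease $h$. Since $\nu_k\to0$, infinitely many iterations $r_1<r_2<\cdots$ have a restoration. For large $j$ and $r_j\le k<r_{j+1}$,

$$C\gamma_k\ge\nu_k\ge\sum_{i=r_j}^{k-1}d_i^2\ge c\,(|u_{r_j}|^p-|u_k|^p).$$

As $|u_k|^p\le C\gamma_k$, we obtain, with $\kappa=1/\theta$,

$$\gamma_k\ge c\gamma_{r_j}^\kappa\qquad(r_j\le k<r_{j+1}). \tag{5.6}$$

Put $a_j=\log(1/\gamma_{r_j})$. Taking $k=r_{j+1}-1$ in (5.5) and (5.6) gives $a_{j+1}\le\kappa a_j+2\log a_j$ for large $j$. Therefore $a_{j+1}+\sqrt{a_{j+1}}\le\kappa(a_j+\sqrt{a_j})$ for large $j$, and $a_j\le C\kappa^j$. By (5.6), $\log(1/\gamma_k)\le C\kappa^j$ whenever $r_j\le k<r_{j+1}$. This is the claim. □

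Such runs exist. Start at $(1/8,1/64)$ with $\rho^1_{max}=1$, and use Rule 2.2 at every iteration. Take $\lambda^k=0$, $\delta_{soc}=0$, Cauchy steps, and

$$B^k=\operatorname{diag}\big(1/(1-\tau_k),\,0\big),\qquad0<\tau_k\le1/2.$$

A horizontal step decreases $u$ by at most $(1-\tau_k)u^{p-1}$. With (5.4) and (2.1), induction gives $0<u\le1/8$ and $-1/4\le h\le0$ at all points visited. Along successive corrections, $h$ tends to zero quadratically while $u$ stays bounded away from zero. Hence every vertical step terminates, and its length is at most $2|h(x^{k-1})|$.

The run is therefore infinite and satisfies H1–H4 and L2. It satisfies L1 because $\lambda_{LS}=2u^p/(1+4u^2)$. Since $V_k\le0$, there are no halvings. If $p=2$ and $\tau_k\to0$, then L4 holds too, and for large $k$ the first component of $x^k$ is $\tau_ku_k$.

*Example 1: the count is attained.* Take $\omega=\omega_0$ and $\tau_k=\omega_0(\gamma_k)$. For $p=2$ we get $\gamma_{k+1}=(1+o(1))\gamma_k\omega_0(\gamma_k)$, so (5.5) holds. For every $p\ge2$, Theorem 4.5 and Proposition 5.3 give

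$$N_k=\frac{\log\log(1/\gamma_k)}{\log(1/\theta)}+O(1).$$

For $p=2$, the numbers $A_k=\log(1/\gamma_k)$ satisfy $A_{k+1}=A_k+\log A_k+o(1)$, so $A_k=O(k^2)$. Both sequences converge Q-superlinearly in one step, although only $O(\log k)$ of the first $k$ iterations have a restoration.

*Example 2: the condition $\omega(t)\to0$ cannot be dropped.* Take $p=2$, $\omega\equiv1$ and $\tau_k=2u_k$. As in the proof above, there are infinitely many restorations. If a late iteration $r$ has one, (5.4) gives $\nu_r=o(u_r^2)$. Consequently,

$$|h(x^r)|=(1+o(1))u_r^2,\qquad n_p(x^r)=(2+o(1))u_r^2.$$

Iteration $r+1$ thus has no restoration, and $\nu_{r+1}/\gamma_{r+1}\to1/2$ along these indices. By Theorem 4.5(i), $\{x^k\}$ does not converge Q-superlinearly in one step.

## 6. Conclusions.

Under H1–H4 and L1–L4, DCI does not need a restoration at every iteration to converge superlinearly in one step. Thinning the restoration test by a logarithmic factor gives this rate for both sequences, with a number of Gauss–Newton corrections that is doubly logarithmic in the accuracy. The count remains valid without L4, and it is attained up to an additive constant for every Łojasiewicz exponent in $[1/2,1)$. Redundant constraints of constant rank and nonisolated minimizers are both allowed.

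The count concerns restorations only, since the Jacobian is still evaluated at every iteration. Its additive constant depends on the run, and we have not measured the savings numerically. Jacobians of varying rank and inequality constraints remain to be studied.
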